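# Consistent Model Averaging in Polynomial Time: A Sharp Threshold under a Sparse PCA Conjecture

Claude

*Autonomous unpublished manuscript*

*Abstract:* The consistency of BIC weighting requires a candidate set that contains the true model, and the set of all subsets is too large to use. We study when consistent weights can be computed in polynomial time, in Gaussian linear regression with $s$ true predictors among $p$ ungrouped ones. Suppose the Gram eigenvalues are at least $c_{\min}$ for models of size $ks$ and at most $c_{\max}$ for models of size $(k-1)s$, and put $\kappa=c_{\max}/c_{\min}$. If $\kappa<4k-3$, a polynomial-time version of BIC-p weighting is consistent, under standard growth conditions, a large penalty constant, and nonzero coefficients exceeding a large multiple of $\sigma(\log p/n)^{1/2}$. Our main result is a conditional converse. Assume that sparse PCA with a negative spike and a nonnegative spike direction is computationally hard. Then, for $k\ge3/2$ and $\kappa>4k-3$, no polynomial-time weighting is even weakly consistent, on designs where the all-subset weights are consistent. When both eigenvalue bounds are imposed at size $ks$ with $k\geq 4/3$, the same arguments locate the threshold in an interval of length one. Under the same conjecture, for some bounded $\kappa$, the F-measure of a given model cannot be estimated consistently in polynomial time.

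*Key words and phrases:* BIC-p weighting, Computational threshold, Model selection diagnostics, Sparse PCA, Sparse Riesz condition.

## 1. Introduction

Model averaging weights are used to diagnose a selected model (Nan and Yang (2014)), to estimate its F-measure (Yu et al. (2022)), and to rank variables (Ye et al. (2018)). These uses are justified when the weights concentrate near the true model. Chen et al. (2022) established this concentration for BIC-p weights under the sparse Riesz condition, with no restriction on the ratio of its two eigenvalue bounds.

Their theory assumes that the true model is among the candidates. Taking all subsets ensures this but is infeasible, so applications use the solution paths of penalized estimators. Guarantees for $l_1$ methods do restrict the eigenvalue ratio; see Zhang and Huang (2008), Bickel et al. (2009), Zhang (2009), and Cai and Zhang (2014). Such a restriction is necessary for $l_1$ minimization (Davies and Gribonval (2009), Cai and Zhang (2014)). This leaves open whether a concave penalty, a stochastic search, or some future algorithm could do without it.

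Sparse regression is known to be hard on certain designs, under various complexity assumptions; see Zhang et al. (2014), Gupte et al. (2024), Kelner et al. (2024), and Buhai et al. (2024). To our knowledge, none of these results covers designs whose sparse eigenvalues are bounded away from zero and infinity. The last two papers are the closest to ours. They start from sparse PCA with a negative spike, and the resulting designs have a sparse condition number that diverges with the sparsity.

We show that the restriction cannot be removed, and we find its exact form. In the notation of the abstract, the threshold is $\kappa=4k-3$ for every $k\ge 3/2$. Below it, a greedy search started from the Lasso gives consistent weights, under the usual growth and signal conditions. Above it, assuming Conjecture 1 below, there are designs on which every polynomial-time weighting concentrates on models with vanishing F-measure. The new step is to add a weak common factor to the negatively spiked design. The factor restores the sparse Riesz condition and reveals nothing about the true model. When its strength is chosen correctly, the inequalities behind the $l_1$ guarantee become equalities. All proofs are given in the Supplementary Material at the end of the paper.

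## 2. Main Results

Consider the model
$$
Y=X\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),\tag{2.1}
$$
where $X$ is an $n\times p$ matrix and $\sigma>0$ is fixed and unknown. Each predictor occupies one column, and there is no intercept. Let $M_0=\{j:\beta_j\ne0\}$, $s=|M_0|\ge1$, and $\hat\Sigma=X^{\mathrm T}X/n$. Let $\phi_-(t)$ and $\phi_+(t)$ be the minimum and maximum of $u^{\mathrm T}\hat\Sigma u$ over unit vectors with at most $t$ nonzero entries.

Fix $\alpha\in(0,1)$, and let $\mathcal M$ consist of all models with $|M|\le p^\alpha\wedge\{n/(100\log p)\}$. Write $RSS_M$ for the residual sum of squares of $M$. The BIC-p score of Nan and Yang (2014) is
$$
W_M=RSS_M^{-n/2}\exp\Big[-\frac{|M|}{2}\log n-\psi\Big\{|M|\log\frac{ep}{|M|}+2\log(|M|+2)\Big\}\Big],\tag{2.2}
$$
where $\psi>0$ is a constant. Normalizing these scores over $\mathcal M$ gives the *all-subset BIC-p weights*.

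For any data-dependent weighting $w$ of the subsets of $\{1,\dots,p\}$, put
$$
WCI(w)=\sum_Mw_M|M\nabla M_0|,\qquad F(M,M_0)=\frac{2|M\cap M_0|}{|M|+|M_0|},
$$
where $\nabla$ is the symmetric difference. As in Chen et al. (2022), $w$ is *consistent* if $WCI(w)\xrightarrow{P}0$, and *weakly consistent* if $WCI(w)/s\xrightarrow{P}0$.

**Definition 1.** A weighting $w$ is *efficient* if a randomized polynomial-time algorithm, given $(X,Y)$, can draw a model from $w$, up to a total variation error tending to zero.

The definition covers weights computed on any polynomial-size candidate list, as well as rapidly mixing Markov chains. It also covers every polynomial-time selection rule, viewed as a point mass. As is customary, we ignore the rounding of real numbers.

We use the following conditions. In the last two, $k>1$ and $0<c_{\min}\le c_{\max}$ are constants, $m=\lceil(k-1)s\rceil$, and $\kappa=c_{\max}/c_{\min}$.

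**Condition 1.** $p\to\infty$, $s\log p=o(n)$, $s=o(p^\alpha)$, and $\log n\le\eta\log p$ for a constant $\eta$.

**Condition 2.** $\min_{j\in M_0}\beta_j^2\ge c_1\sigma^2\log p/n$ for a constant $c_1$.

**Condition 3.** $\phi_-(s+m)\ge c_{\min}$ and $\phi_+(m)\le c_{\max}$.

**Condition 3′.** $\phi_-(s+m)\ge c_{\min}$ and $\phi_+(s+m)\le c_{\max}$.

Condition 3 involves the pair of sparse eigenvalues used by Bickel et al. (2009). Condition 3′ is the sparse Riesz condition as used by Chen et al. (2022). For the latter we need the constant
$$
\kappa_k=2k-1+2\sqrt{k(k-1)},
$$
which is the restricted isometry bound of Cai and Zhang (2014) expressed as an eigenvalue ratio.

Define a weighting $\hat w$ as follows. Its only tuning constants are $\psi$ and $\alpha$.

1. For each $\lambda\in\{2^i:i=-n,\dots,n\}$, minimize $\|Y-Xb\|_2^2/(2n)+\lambda\|b\|_1$.
2. For each solution and each model size $j$ allowed in $\mathcal M$, form the model given by the $j$ largest coefficients in absolute value.
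3. From each such model, make $n$ moves. Each move goes to the highest-scoring model in $\mathcal M$ that differs from the current one by exactly one variable.
4. Normalize the scores (2.2) over the set of all models visited, including the starting models.

Ties are broken arbitrarily. Step 1 consists of convex quadratic programs, so $\hat w$ is efficient.

**Theorem 1.** *Let $k>1$. Assume Conditions 1 and 2, together with either*

*(i) Condition 3 with $\kappa<4k-3$, or*

*(ii) Condition 3′ with $\kappa<\kappa_k$.*

*If $\psi$ is sufficiently large in terms of $(k,c_{\min},c_{\max},\alpha)$, and $c_1$ is sufficiently large in terms of these constants, $\psi$ and $\eta$, then*
$$
WCI(\hat w)\xrightarrow{P}0,\qquad\text{as } n\to\infty.\tag{2.3}
$$

The proof assembles known ideas: an eigenvalue inequality of Zhang (2009), the sparse decomposition of Cai and Zhang (2014), and a forward–backward argument of the kind used by Yang et al. (2016). Its purpose here is to supply the constant that Theorem 2 matches.

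A converse for all algorithms requires a complexity assumption. Let $s\to\infty$, $p=s^3$, and $N=\lfloor s^\gamma\rfloor$ with $1<\gamma<2$. Consider two distributions for an $N\times(p+1)$ matrix $G$. Under $\mathbb P_0$, the entries are independent standard normal. Under $\mathbb P_1$, a set $T$ of $s+1$ columns is drawn uniformly at random, and given $T$ the rows are independent centered normal vectors with covariance
$$
(I+\mathbf 1_T\mathbf 1_T^{\mathrm T})^{-1}=I-\frac{\mathbf 1_T\mathbf 1_T^{\mathrm T}}{s+2}.\tag{2.4}
$$
Here $\mathbf 1_T$ is the indicator vector of $T$.

**Conjecture 1.** For some $\gamma\in(1,2)$, every randomized polynomial-time test based on $G$ satisfies $\mathbb P_1(\text{reject})-\mathbb P_0(\text{reject})\to0$.

This is the familiar belief that sparse PCA needs about $s^2$ observations in polynomial time, applied to a negative spike. We need it only for one exponent $\gamma$, which may be arbitrarily close to one. Versions with a randomly signed spike direction were studied by Ding et al. (2021), Kelner et al. (2024), and Buhai et al. (2024). Our assumption is at least as strong as its randomly signed counterpart, and we do not know whether the two are equivalent. The standard evidence for such conjectures holds for our version too.

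**Proposition 1.** *If $D=o(s^2/N)$, then, uniformly over polynomials $f$ of degree at most $D$ in the entries of $G$,*
$$
|\mathbb E_1f-\mathbb E_0f|\le o(1)\{\mathrm{Var}_0(f)\}^{1/2}.
$$

Proposition 1 supports Conjecture 1 but does not prove it. The next theorem is our main result.

**Theorem 2.** *Assume Conjecture 1. Fix $k$, $c_{\min}$ and $c_{\max}$ such that either*

*(i) $k\ge3/2$ and $\kappa>4k-3$, or*

*(ii) $k\ge4/3$ and $\kappa>\kappa_k+1$.*

*Then there is a sequence of random problems (2.1), with independent Gaussian design rows given $M_0$, for which the following hold.*

*(a) Condition 1 holds with $\alpha=1/2$ and $\eta=1$, and all nonzero coefficients equal a fixed positive constant. With probability tending to one, Condition 3 holds in case (i), and Condition 3′ holds in case (ii).*

*(b) The all-subset BIC-p weights are consistent for every sufficiently large $\psi$.*

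*(c) Every efficient weighting $w$ satisfies*
$$
\sum_Mw_MF(M,M_0)\xrightarrow{P}0,\qquad\text{and hence}\qquad \frac{WCI(w)}{s}\ge1-o_P(1).\tag{2.5}
$$

Only part (c) uses the conjecture. The failure is not caused by weak signals, because Condition 2 eventually holds for every $c_1$. Together, Theorems 1 and 2 show that, under Condition 3 with $k\ge3/2$ and under Conjecture 1, polynomial-time consistency and weak consistency have the same threshold, $\kappa=4k-3$.

Theorem 2 also limits what can be done with the all-subset weights themselves. On these problems, no polynomial-time algorithm can sample from them. Nor can it approximate all their inclusion probabilities to within $1/3$, since thresholding the approximations would recover $M_0$.

Under Condition 3′, we locate the threshold only between $\kappa_k$ and $\kappa_k+1$. In terms of the restricted isometry constant $\delta_{2s}=(\kappa-1)/(\kappa+1)$ at $k=2$, recovery is feasible for $\delta_{2s}<1/\sqrt2\approx0.707$, and it is conditionally infeasible for $\delta_{2s}\ge0.745$.

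Diagnostics ask only for an assessment of a given model, which might seem easier than finding the true one. The last result shows that bounded sparse eigenvalues do not make this task feasible either.

**Theorem 3.** *Assume Conjecture 1. For every $k>2$, there are constants $c_{\min}$ and $c_{\max}$ with the following property, whatever the value of $c_1$. No randomized polynomial-time estimator $\hat F=\hat F(X,Y,M)$ satisfies*
$$
P\{|\hat F-F(M,M_0)|<1/2\}\to1\tag{2.6}
$$
*for all sequences of given models $M$ and of problems obeying Condition 1 (with $\alpha=1/2$, $\eta=1$), Condition 2 and Condition 3′.*

Under the same conditions, with $\psi$ and $c_1$ large, the all-subset estimator $\sum_{M'}w_{M'}F(M,M')$ of Yu et al. (2022) is consistent, by Lemma 2 below. The obstacle in Theorem 3 is therefore purely computational.

## Supplementary Material

### S1. Proof of Theorem 1

**Lemma 1.** *Under (i) or (ii) of Theorem 1, there are $\varepsilon_0\in(0,1]$ and $c_->0$, depending only on $(k,c_{\min},c_{\max})$, with the following property. If $\|h_{S^c}\|_1\le(1+\varepsilon_0)\|h_S\|_1$ for some set $S$ of size $s$, then $h^{\mathrm T}\hat\Sigma h\ge c_-\|h\|_2^2$.*

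*Proof.* Put $\chi=(\kappa-1)/4$ in case (i), and $\chi=(\kappa-1)^2/(4\kappa)$ in case (ii). In each case, the hypothesis on $\kappa$ is equivalent to $\chi<k-1$. Choose $\varepsilon_0\in(0,1]$ so that
$$
\rho=(1+\varepsilon_0)\{\chi/(k-1)\}^{1/2}<1.
$$

We may assume that $h\ne0$ and that $S$ indexes the $s$ largest entries of $h$ in absolute value. Let $b=(1+\varepsilon_0)\|h_S\|_1/m$, and let $S'=\{j\notin S:|h_j|>b\}$. Then $r=|S'|<m$. Write $h=H+t$, where $H$ is the restriction of $h$ to $S\cup S'$. We have $\|t\|_\infty\le b$ and $\|t\|_1\le(m-r)b$.

These two inequalities define a polytope of vectors supported outside $S\cup S'$. Its extreme points have at most $m-r$ nonzero entries, each equal to $\pm b$. Hence $t$ is a convex combination of such vectors $u$, and each satisfies
$$
\|u\|_2^2\le mb^2\le\frac{(1+\varepsilon_0)^2}{k-1}\|H\|_2^2.\tag{S.1}
$$

Let $q=H^{\mathrm T}\hat\Sigma H/\|H\|_2^2$. We claim that each such $u$ satisfies
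$$
(H^{\mathrm T}\hat\Sigma u)^2\le\chi q^2\|H\|_2^2\|u\|_2^2.\tag{S.2}
$$
The supports of $H$ and $u$ are disjoint, and their union has at most $s+m$ elements. Let $B$ be the principal submatrix of $\hat\Sigma$ on this union.

In case (i), the Cauchy–Schwarz inequality for $B-c_{\min}I\succeq0$ gives
$$
(H^{\mathrm T}Bu)^2\le(q-c_{\min})(c_{\max}-c_{\min})\|H\|_2^2\|u\|_2^2.
$$
Since $q-c_{\min}\le q^2/(4c_{\min})$, we obtain (S.2).

In case (ii), $(c_{\max}I-B)(B-c_{\min}I)\succeq0$. Therefore,
$$
\|BH-qH\|_2^2\le(q-c_{\min})(c_{\max}-q)\|H\|_2^2\le\chi q^2\|H\|_2^2.
$$
Since $H^{\mathrm T}Bu=(BH-qH)^{\mathrm T}u$, we again obtain (S.2).

By (S.1), (S.2) and convexity, $H^{\mathrm T}\hat\Sigma h\ge(1-\rho)H^{\mathrm T}\hat\Sigma H$. The Cauchy–Schwarz inequality now yields
$$
h^{\mathrm T}\hat\Sigma h\ge(1-\rho)^2H^{\mathrm T}\hat\Sigma H\ge(1-\rho)^2c_{\min}\|H\|_2^2.
$$
Finally, (S.1) gives $\|h\|_2^2\le\{1+4/(k-1)\}\|H\|_2^2$. ∎

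A vector with at most $(2+\varepsilon_0)s$ nonzero entries satisfies the hypothesis of Lemma 1, with $S$ indexing its largest entries. Also, $\phi_+(s)\le\lceil s/m\rceil\phi_+(m)$. Thus, for a constant $c_+$,
$$
\phi_-\big((2+\varepsilon_0)s\big)\ge c_-,\qquad \phi_+(s)\le c_+.\tag{S.3}
$$

The next lemma is a score comparison of the kind found in Luo and Chen (2013) and Chen et al. (2022). Define
$$
\ell(M)=\frac{\log(W_{M_0}/W_M)}{\log p}.
$$
Call $M$ *small* if $|M|\le(1+\varepsilon_0)s$, and *large* otherwise.

**Lemma 2.** *Assume Conditions 1 and 2, and assume (S.3) for some $\varepsilon_0\in(0,1]$. Fix $C_0>0$. If $\psi$ and then $c_1$ are chosen large enough, then, with probability tending to one,*
$$
\ell(M)\ge3|M\nabla M_0|\ \text{ for all }M\in\mathcal M,\qquad \ell(M)>C_0s\ \text{ for all large }M\in\mathcal M.
$$
*Consequently, the BIC-p weights are consistent on any data-dependent subset of $\mathcal M$ that contains $M_0$ with probability tending to one.*

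*Proof.* For a model $M$, write
$$
a=|M\setminus M_0|,\quad d=|M_0\setminus M|,\quad \Delta=a+d,\quad R(M)=\frac{RSS_M}{\sigma^2\log p},\quad V=\frac{n\|\beta_{M_0\setminus M}\|_2^2}{\sigma^2\log p}.
$$
Condition 2 gives $V\ge c_1d$. Let $P_M$ be the projection onto the span of the columns in $M$.

The projections $P_{M\cup M_0}-P_{M_0}$ and $P_{M\cup M_0}-P_M$ have rank at most $\Delta$. At most $p^\Delta$ models have a given value of $\Delta$, and
$$
P(\chi^2_\Delta>8\Delta\log p)\le2^{\Delta/2}p^{-2\Delta}.
$$
Hence, with probability tending to one, both projections of $\epsilon$ have squared norm at most $8\sigma^2\Delta\log p$ for every $M$. We work on this event. We may also assume that $R(M_0)=\{1+o(1)\}n/\log p$.

Because $(P_{M\cup M_0}-P_M)X\beta=(I-P_M)X_{M_0\setminus M}\beta_{M_0\setminus M}$, the bounds (S.3) give
$$
0\le R(M_0)-R(M\cup M_0)\le8\Delta,\tag{S.4}
$$
$$
0\le R(M)-R(M\cup M_0)\le2c_+V+16\Delta,\tag{S.5}
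$$
$$
R(M)-R(M\cup M_0)\ge c_-V/2-8\Delta\qquad\text{if $M$ is small}.\tag{S.6}
$$

Within $\mathcal M$, adding one variable raises the penalty in the exponent of (2.2) by an amount between $a_-\log p$ and $a_+\log p$, where
$$
a_-=\psi(1-\alpha),\qquad a_+=\eta/2+2\psi.
$$

For $x,y\in[0,1/2]$, we have $\log(1+x-y)\ge x/2-3y/2$. Apply this with $y=16\Delta/R(M_0)$, taking $x=c_-c_1d/\{2R(M_0)\}$ for small $M$ and $x=0$ for large $M$. These values eventually lie in $[0,1/2]$, by Condition 1 and the definition of $\mathcal M$. From (S.4)–(S.6),
$$
\frac{n}{2\log p}\log\frac{R(M)}{R(M_0)}\ge\frac{c_-c_1d}{9}\,1\{M\text{ is small}\}-13\Delta.
$$

For small $M$, the penalty contributes at least $a_-a-a_+d$ to $\ell(M)$. Thus
$$
\ell(M)\ge(a_--13)a+(c_-c_1/9-a_+-13)d.
$$
For large $M$, we have $\varepsilon_0s<\Delta\le3(|M|-s)/\varepsilon_0$. Thus
$$
\ell(M)\ge(a_-\varepsilon_0/3-13)\Delta.
$$
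Choosing first $\psi$ and then $c_1$ large proves both inequalities.

On a candidate set containing $M_0$, we have $w_M\le W_M/W_{M_0}$. Hence $WCI(w)\le\sum_{\Delta\ge1}\Delta p^{\Delta}p^{-3\Delta}\to0$. ∎

*Proof of Theorem 1.* By Lemma 2, it suffices to show that the search visits $M_0$ with probability tending to one. We keep the notation and the event of the preceding proof.

*The starting model.* Let $\xi=2\sigma(c_+\log p/n)^{1/2}$. With probability tending to one, $\|X^{\mathrm T}\epsilon/n\|_\infty\le\xi$. For large $n$, the grid contains a value $\lambda$ between $(1+2/\varepsilon_0)\xi$ and twice that number. Let $\hat b$ be the corresponding Lasso solution, and put $h=\hat b-\beta$. Comparing the objective at $\hat b$ and at $\beta$ gives
$$
h^{\mathrm T}\hat\Sigma h/2\le(\lambda+\xi)\|h_{M_0}\|_1-(\lambda-\xi)\|h_{M_0^c}\|_1.
$$
Since $(\lambda+\xi)/(\lambda-\xi)\le1+\varepsilon_0$, Lemma 1 applies and gives $\|h\|_2\le4\lambda\sqrt s/c_-$.

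Let $M_1$ index the $s$ largest entries of $\hat b$ in absolute value. The sets $M_0\setminus M_1$ and $M_1\setminus M_0$ have equal size, so
$$
\|\beta_{M_0\setminus M_1}\|_2\le\|h_{M_0\setminus M_1}\|_2+\|\hat b_{M_1\setminus M_0}\|_2\le2\|h\|_2.
$$
Thus $V=O(s)$ for $M_1$. The models $M_1$ and $M_0$ have the same penalty, so (S.4) and (S.5) give $\ell(M_1)\le C_0s$. The constant $C_0$ depends on neither $\psi$ nor $c_1$. We apply Lemma 2 with this $C_0$.

*The moves.* Let $M\in\mathcal M$ satisfy $M\ne M_0$ and $\ell(M)\le C_0s$. We show that some single addition or deletion decreases $\ell$ by at least one.

By Lemma 2, $M$ is small, so its neighbors belong to $\mathcal M$. Moreover, $R(M)=\{1+o(1)\}n/\log p$ uniformly over such $M$. The lower bound follows from (S.4) and (S.5), and the upper bound follows from
$$
\frac{n}{2\log p}\log\frac{R(M)}{R(M_0)}\le(C_0+a_+)s.
$$

*Case 1: $V\ge32\Delta/c_-$.* Then $J=M_0\setminus M$ is nonempty. Let $\hat\epsilon=(I-P_M)Y$. Adding $j\in J$ reduces the residual sum of squares by at least $(X_j^{\mathrm T}\hat\epsilon)^2/(nc_+)$. By (S.3), $X_J^{\mathrm T}(I-P_M)X_J\succeq nc_-I$, and hence
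$$
\sum_{j\in J}(X_j^{\mathrm T}\hat\epsilon)^2\ge nc_-(RSS_M-RSS_{M\cup M_0}).
$$
By (S.6), some addition therefore reduces $R$ by at least
$$
\frac{c_-}{c_+d}\cdot\frac{c_-V}{4}\ge\frac{c_-^2c_1}{4c_+}.
$$
It changes $\ell$ by at most $a_+-c_-^2c_1/(12c_+)$, which is at most $-1$ when $c_1$ is large.

*Case 2: $V<32\Delta/c_-$.* If $c_1\ge64/c_-$, then $d<\Delta/2<a$. Let $\tilde b$ be the least squares estimate in $M$. Deleting $j$ increases the residual sum of squares by at most $nc_+\tilde b_j^2$, and (S.3) gives
$$
nc_-\|\tilde b_{M\setminus M_0}\|_2^2\le RSS_{M\cap M_0}-RSS_M.
$$
Applying (S.5) to $M\cap M_0$, and (S.4) and (S.5) to $M$, we obtain $R(M\cap M_0)-R(M)\le2c_+V+24\Delta$. Some deletion therefore increases $R$ by at most
$$
\frac{c_+}{c_-a}(2c_+V+24\Delta)\le C_1=\frac{2c_+}{c_-}\Big(\frac{64c_+}{c_-}+24\Big).
$$
It changes $\ell$ by at most $C_1-a_-$, which is at most $-1$ when $\psi$ is large.

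Since $\ell\ge0$ on $\mathcal M$, the search from $M_1$ reaches $M_0$ within $C_0s\le n$ moves. ∎

### S2. Proof of Theorem 2

We use the following standard fact. Suppose $Z$ has $n$ independent $N(0,\Sigma)$ rows and $O(p)$ columns, $K$ is fixed, and $s\log p=o(n)$. Then, with probability tending to one,
$$
\|Zu\|_2^2/n=\{1+o(1)\}u^{\mathrm T}\Sigma u\quad\text{uniformly over $u$ with at most $Ks$ nonzero entries}.\tag{S.7}
$$
Indeed, the singular values of an $n\times j$ standard Gaussian matrix lie within $\sqrt j+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek (2001)). A union bound over supports gives (S.7).

For a set $S$ of size $s$ and a number $\omega>0$, define
$$
Q_{S,\omega}(u)=\|u\|_2^2-\frac1s\Big(\sum_{j\in S}u_j\Big)^2+\frac\omega s\Big(\sum_ju_j\Big)^2.
$$
The first two terms cancel at $u=\mathbf 1_S$. The last term does not depend on $S$, and the next lemma shows that it removes this degeneracy on all sparse vectors.

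**Lemma 3.** *Let $K>1$ and $0<\varphi\le1/2$ satisfy*
$$
\frac1\omega\le\frac1\varphi-\frac{K-1}{1-\varphi}.\tag{S.8}
$$
*Then $Q_{S,\omega}(u)\ge\varphi\|u\|_2^2$ for every $u$ with at most $Ks$ nonzero entries. In particular, for any $K$ and $\omega$, such a bound holds with some $\varphi>0$.*

*Proof.* Suppose $u$ has $xs$ nonzero entries in $S$. The case $x=0$ is immediate, so let $0<x\le1$. Put $\tau=1-\varphi$ and
$$
A=s^{-1/2}\sum_{j\in S}u_j,\qquad B=s^{-1/2}\sum_{j\notin S}u_j.
$$
The Cauchy–Schwarz inequality gives $\|u\|_2^2\ge A^2/x+B^2/(K-x)$. Minimizing over $B$, we obtain
$$
\begin{aligned}
Q_{S,\omega}(u)-\varphi\|u\|_2^2&\ge\Big(\frac\tau x-1\Big)A^2+\frac{\tau B^2}{K-x}+\omega(A+B)^2\\
&\ge\Big\{\frac\tau x-1+\Big(\frac{K-x}{\tau}+\frac1\omega\Big)^{-1}\Big\}A^2.
\end{aligned}
$$
By (S.8),
$$
\frac{K-x}\tau+\frac1\omega\le\frac{1-x}\tau+\frac1\varphi=\frac{1-\varphi x}{\tau\varphi}.
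$$
The expression in braces is therefore at least $\tau/\{x(1-\varphi x)\}-1$. Because $\varphi\le1/2$, the function $x(1-\varphi x)$ is increasing on $[0,1]$, with maximum $\tau$. The expression is thus nonnegative. ∎

*Construction.* Take $\gamma$ from Conjecture 1, and let $n=N$ and $p=s^3$. Draw a uniformly random set $S\subset\{1,\dots,p\}$ of size $s$. Given $S$, let the rows of $X$ be independent $N(0,\Sigma_S)$ vectors, where
$$
\Sigma_S=I-\frac{\mathbf 1_S\mathbf 1_S^{\mathrm T}}{s+2}+\frac\omega s\mathbf 1\mathbf 1^{\mathrm T},\qquad\text{and set}\qquad \beta=\tfrac12\mathbf 1_S,\quad\sigma^2=\tfrac12.\tag{S.9}
$$
Thus $M_0=S$. If $u$ has at most $j$ nonzero entries, then
$$
Q_{S,\omega}(u)\le u^{\mathrm T}\Sigma_Su\le(1+\omega j/s)\|u\|_2^2.\tag{S.10}
$$

*Proof of (a).* Condition 1 is immediate.

In case (i), take
$$
\omega=\frac2{2k-1},\qquad\varphi=\frac1{2k-1}.
$$
Then $\varphi\le1/2$ because $k\ge3/2$, and (S.8) is an equality at $K=k$. For any smaller positive value of $\varphi$, (S.8) holds for all $K$ close to $k$. Since $(s+m)/s\to k$, Lemma 3, (S.7) and (S.10) give
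$$
\phi_-(s+m)\ge\frac1{2k-1}-o_P(1),\qquad\phi_+(m)\le\frac{4k-3}{2k-1}+o_P(1).
$$
The ratio of the two limits is $4k-3$.

In case (ii), take $\omega=1/k$ and $\varphi=1-(1-1/k)^{1/2}$. Then $\varphi\le1/2$ because $k\ge4/3$, and (S.8) is again an equality at $K=k$. In the same way,
$$
\phi_-(s+m)\ge\varphi-o_P(1),\qquad\phi_+(s+m)\le2+o_P(1).
$$
The ratio of the two limits is $2/\varphi=\kappa_k+1$.

In each case the ratio is less than $\kappa$. Multiplying $X$ by a suitable constant, and dividing $\beta$ by the same constant, gives the prescribed $c_{\min}$ and $c_{\max}$. This rescaling does not affect the rest of the proof, and we omit it from the notation.

*Proof of (b).* Lemma 3 with $K=3$, together with (S.7) and (S.10), shows that (S.3) holds with $\varepsilon_0=1$, with probability tending to one. Condition 2 eventually holds for any fixed $c_1$. Now apply Lemma 2 conditionally on $(X,S)$.

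*Proof of (c).* We first generate (S.9) from the matrix $G$ of Conjecture 1, without knowledge of $T$. The device of regressing one column on the others is due to Bresler et al. (2018), and was applied to negative spikes by Kelner et al. (2024) and Buhai et al. (2024).

Let $G_i$ be the $i$th column of $G$, and let $G_{-i}$ consist of the remaining columns. Draw $z\sim N(0,I_n)$ independently of $G$, and define
$$
X^{(i)}=G_{-i}+\sqrt{\omega/s}\;z\mathbf 1^{\mathrm T},\qquad Y^{(i)}=-G_i+\tfrac12\sqrt{\omega s}\;z.\tag{S.11}
$$

Suppose that $G\sim\mathbb P_1$ and $i\in T$, and put $S=T\setminus\{i\}$. By (2.4), the rows of $X^{(i)}$ have covariance $\Sigma_S$. The precision matrix of a row of $G$ is $I+\mathbf 1_T\mathbf 1_T^{\mathrm T}$, so, given $T$,
$$
G_i\mid G_{-i}\sim N\big(-\tfrac12G_{-i}\mathbf 1_S,\ \tfrac12I_n\big).
$$
It follows that
$$
Y^{(i)}-\tfrac12X^{(i)}\mathbf 1_S=-G_i-\tfrac12G_{-i}\mathbf 1_S
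$$
is $N(0,I_n/2)$ and independent of $X^{(i)}$. Hence, for $i$ chosen uniformly from $T$, the triple $(X^{(i)},Y^{(i)},S)$ has exactly the distribution specified by (S.9).

Suppose now that the first assertion of (2.5) fails for an efficient weighting $w$, and let $\hat M$ be the model drawn by its sampling algorithm. Then there is a $\delta>0$ such that, for infinitely many $s$,
$$
P\{F(\hat M,S)\ge\delta\}\ge\delta.
$$
On the event $F(\hat M,S)\ge\delta$, we have
$$
1\le|\hat M|\le2s/\delta,\qquad\frac{|\hat M\cap S|^2}{s|\hat M|}\ge F(\hat M,S)^2\ge\delta^2.\tag{S.12}
$$

Define a test as follows. For every $i$, run the sampling algorithm on $(X^{(i)},Y^{(i)})$ to obtain $\hat M_i$. Reject if, for some $i$,
$$
1\le|\hat M_i|\le2s/\delta\qquad\text{and}\qquad\frac{\|G_{-i}\mathbf 1_{\hat M_i}\|_2^2}{n|\hat M_i|}\le1-\frac{\delta^2}2.
$$
This test runs in polynomial time.

Under $\mathbb P_0$, (S.7) shows that the ratio is $1+o(1)$ simultaneously for all sets of the permitted sizes. Thus $\mathbb P_0(\text{reject})\to0$.

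Under $\mathbb P_1$, for $i\in T$ and $\hat M_i$ of a permitted size, (S.7) and (2.4) show that the ratio equals
$$
\{1+o(1)\}\Big\{1-\frac{|\hat M_i\cap S|^2}{(s+2)|\hat M_i|}\Big\}.
$$
By (S.12), $\mathbb P_1(\text{reject})\ge\delta-o(1)$ for infinitely many $s$. This contradicts Conjecture 1.

The second assertion of (2.5) follows from
$$
|M\nabla M_0|=(|M|+s)\{1-F(M,M_0)\}\ge s\{1-F(M,M_0)\}.\qquad∎
$$

### S3. Proof of Theorem 3

We append a known model that is true under $\mathbb P_0$ and disjoint from the true model under $\mathbb P_1$.

Put $K=k+1$. Let $\varphi>0$ be given by Lemma 3 for this $K$ and $\omega=1$, and fix an integer $L\ge2K/\varphi$. Split the rows of $G$ into $r=\lceil\log^2s\rceil$ batches of $n=\lfloor N/r\rfloor$ rows each, discarding any remainder. Then $s\log p=o(n)$.

Fix a batch, which we again denote by $G$, and a column $i$. Independently of $G$ and of each other, draw $z\sim N(0,I_n)$ and an $n\times Ls$ matrix $G'$ with independent $N\{0,I-\mathbf 1\mathbf 1^{\mathrm T}/(Ls)\}$ rows. Define
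$$
X=[G_{-i},\,G']+s^{-1/2}z\mathbf 1^{\mathrm T},\qquad Y=-G_i+\tfrac12\sqrt s\,z.
$$
Let $M$ index the last $Ls$ columns. Since $G'\mathbf 1=0$, we have $X\mathbf 1_M=L\sqrt s\,z$.

*Under $\mathbb P_0$*, we have $Y=X\mathbf 1_M/(2L)-G_i$, and $G_i$ is independent of $X$. This is model (2.1) with $M_0=M$ and $\sigma=1$, so $F(M,M_0)=1$. The row covariance has quadratic form $Q_{M,L}$, defined with $Ls$ in place of $s$. By Lemma 3, its eigenvalues on sets of size at most $K|M_0|$ are bounded below by a positive constant. They are bounded above by $1+KL$.

*Under $\mathbb P_1$ with $i\in T$*, the calculation after (S.11) gives model (2.1) with $M_0=S=T\setminus\{i\}$, $\beta=\mathbf 1_S/2$ and $\sigma^2=1/2$. Thus $F(M,M_0)=0$. The row covariance has quadratic form
$$
u\mapsto\|u\|_2^2-\frac{(\mathbf 1_S^{\mathrm T}u)^2}{s+2}-\frac{(\mathbf 1_M^{\mathrm T}u)^2}{Ls}+\frac{(\mathbf 1^{\mathrm T}u)^2}{s}.
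$$
On unit vectors with at most $Ks$ nonzero entries, this form is at least $\varphi-K/L\ge\varphi/2$ and at most $1+K$.

By (S.7), there are constants $c_{\min}$ and $c_{\max}$, depending only on $k$, for which Condition 3′ holds in both situations with probability tending to one. Conditions 1 and 2 hold as well.

Suppose that a polynomial-time estimator satisfies (2.6) along all admissible sequences. By considering nearly worst-case designs for each $s$, we see that its error probability tends to zero uniformly over the admissible designs just described. For large $s$, the rule that votes for $\mathbb P_1$ when $\hat F<1/2$ thus errs with probability at most $1/4$ in each of the two situations.

For each $i$, take a majority vote over the $r$ batches, using fresh auxiliary randomness in each batch. Reject if the majority favors $\mathbb P_1$ for some $i$. The batches are independent under $\mathbb P_0$, and independent given $T$ under $\mathbb P_1$. Hoeffding's inequality gives
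$$
\mathbb P_0(\text{reject})\le(s^3+1)e^{-r/8}\to0,\qquad\mathbb P_1(\text{reject})\ge1-e^{-r/8}\to1.
$$
This contradicts Conjecture 1. ∎

### S4. Proof of Proposition 1

The calculation follows Bandeira et al. (2020) and Ding et al. (2021). Let $v=\mathbf 1_T/\sqrt{s+1}$ and $\theta=(s+1)/(s+2)$, and let $\Lambda_v$ be the likelihood ratio of $G$ given $T$ with respect to $\mathbb P_0$. A Gaussian integral gives
$$
\mathbb E_0(\Lambda_v\Lambda_{v'})=\{1-\theta^2(v^{\mathrm T}v')^2\}^{-N/2}
$$
for any unit vectors $v$ and $v'$. Since $\Lambda_v$ is a fixed function of $Gv$, its Hermite component of total degree $j$ contributes exactly the term in $(v^{\mathrm T}v')^j$ of the power series on the right.

Let $\Lambda^{\le D}$ be the projection of $d\mathbb P_1/d\mathbb P_0$ onto the polynomials of degree at most $D$. Let $U=|T\cap T'|$, where $T'$ is an independent copy of $T$. For $d\le N/2$, the coefficient of $x^d$ in $(1-x)^{-N/2}$ is at most $N^d/d!$. Since $D\le N$ for large $s$,
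$$
\mathbb E_0(\Lambda^{\le D}-1)^2\le\sum_{1\le d\le D/2}\frac{N^d}{d!}\,\frac{EU^{2d}}{s^{2d}}.
$$

The $j$th factorial moment of $U$ is at most $\{(s+1)^2/(p+1)\}^j$, which is at most one for large $s$. Hence $EU^{2d}$ is at most the number of partitions of a set of $2d$ elements, and so at most $(2d)^{2d}$. Using $d!\ge(d/e)^d$, we obtain
$$
\mathbb E_0(\Lambda^{\le D}-1)^2\le\sum_{d\ge1}\Big(\frac{2eND}{s^2}\Big)^d\to0.
$$
Finally, $\mathbb E_1f-\mathbb E_0f=\mathbb E_0\{(\Lambda^{\le D}-1)(f-\mathbb E_0f)\}$, and the Cauchy–Schwarz inequality completes the proof. ∎
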